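# The Gain from Stale State Information Is Uncomputable for Symmetric Deterministic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that no algorithm can estimate, to within a fixed additive error, how much strictly causal (stale) state information at the transmitter increases the symmetric capacity of a 2-receiver symmetric deterministic broadcast channel whose state is known at the receivers. This holds even if the two receivers have independent and identically distributed states. Kim, Chia, and El Gamal introduced this class to generalize the Maddah-Ali–Tse examples, and asked when their time-sharing scheme is optimal. We prove that for any $0<\epsilon<\Gamma$, no algorithm separates the channels in the class on which plain time division is within $\epsilon$ bits of the symmetric capacity from those on which their time-sharing and superposition coding schemes both lose at least $\Gamma$ bits. The alphabets in these results are finite but not bounded in advance. The main tool is a converse that runs a feedback code on many message pairs at once. Undecidability enters through the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick.

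## I. Introduction

Consider a broadcast channel with a memoryless state known at both receivers. Suppose that each output is a function of the input and the state, and that the receivers are statistically identical. The symmetric capacity is easy to find at two extremes. If the transmitter never learns the state, either receiver can decode both messages, so time division is optimal. If it knows the current state, the capacity theorem for deterministic broadcast channels [2] applies state by state. This paper concerns the case in between, in which the transmitter learns each state just after it has been used.

Stale state is a form of feedback. Dueck [3] showed that feedback can enlarge the capacity region of a broadcast channel, and Shayevitz and Wigger [4] developed his idea into a general coding scheme. The capacity region with stale state is known for erasure channels [5], including those with several inputs [6]. Maddah-Ali and Tse [7] found the symmetric capacity of a finite field channel, and the Rayleigh fading analogue is known to within a constant [8]. The converses give one receiver the output of the other, which makes the channel physically degraded.

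Kim, Chia, and El Gamal [1] placed the Maddah-Ali–Tse examples in the class of symmetric deterministic channels. They extended the Maddah-Ali–Tse scheme to a time-sharing scheme for the whole class, and showed that superposition coding can improve on it. They asked for which channels time sharing is optimal, and whether the Shayevitz–Wigger scheme gives the symmetric capacity throughout the class.

In this paper, we show that the symmetric capacity of this class has no computable description, even up to an additive constant. It is also impossible to recognize the channels on which time sharing is nearly optimal.

Capacity problems are known to be undecidable for channels with memory [9] and for network coding [10]. See [11] for Gaussian networks and for an account of recent results on relay and interference channels. For the broadcast channel without feedback, Marton's inner bound is now known to be suboptimal [12], and there is a characterization with unbounded auxiliary alphabets [13]. Hardness without feedback cannot be inherited by our class, where that problem is trivial.

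The obstacle is that the transmitter cannot address either receiver. We use an input containing two interchangeable tokens. Our converse shows that, at most times, any good code makes one token nearly known to the first receiver and the other nearly known to the second. This reduces the capacity problem to a problem about two random sequences, into which we encode the undecidable problem of [14], [15].

Several ingredients are borrowed. The converse uses conditionally independent copies, as in [16], arranged as in entropy proofs of Sidorenko's inequality [17]. Charging for inputs that align under an unknown state is related to [18], and the relevance of cycles to broadcasting with side information appears in [19]. The encoding uses two-source extractors [20] and the effect, known from parallel repetition [21], that two tests can be passed for the price of one.

Section II gives the definitions. Section III states the main theorem and derives it from two propositions, which are proved in Sections IV and V. Two lemmas are proved in the Appendix.

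## II. Definitions

We use the model of [1]. A 2-receiver discrete memoryless broadcast channel (DM-BC) with stale state has finite alphabets and an i.i.d. state $S$. The messages $M_1,M_2$ are independent and uniform. The encoder sends $x_i(m_1,m_2,s^{i-1})$ at time $i$, and decoder $j$ observes $(Y_j^n,S^n)$. The symmetric capacity $C_{\rm sym}$ is the supremum of $R$ such that $(R,R)$ is achievable with vanishing average probability of error. Logarithms are to base 2.

**Definition 1 (Symmetric deterministic channel [1]).** The channel is *symmetric deterministic* if $Y_j=y_j(X,S)$ for $j=1,2$, and there is a bijection $\pi$ of the state alphabet with $p(s)=p(\pi(s))$ and $y_1(x,s)=y_2(x,\pi(s))$. We say that it has *i.i.d. receivers* if $S=(S_1,S_2)$ with $S_1,S_2$ i.i.d., and $Y_j=y(X,S_j)$.

An algorithm receives such a channel as the tables of $y_1,y_2$ and a rational pmf $p(s)$.

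Let $C_1=\max_{p(x)}H(Y_1|S)$. Time division achieves $R_{\rm td}=C_1/2$. By [1, Propositions 1 and 2], the time-sharing and superposition coding schemes achieve

$$R_{\rm ts}=\max_{p(x)}\frac{C_1H(Y_1,Y_2|S)}{2C_1+H(Y_2|Y_1,S)},$$

$$R_{\rm sp}=\max_{p(u,x)}\min\Big\{\tfrac12H(Y_1|S)+\tfrac14H(Y_2|Y_1,U,S),\ \tfrac12H(Y_1|S)+\tfrac12I(U;Y_1|S)\Big\}.$$

Both rates are at least $R_{\rm td}$.

**Definition 2 (Constraint system).** A *constraint system* $\Sigma=(\mathcal A,\mathcal E,\tau)$ consists of a finite set $\mathcal A$, a symmetric relation $\mathcal E\subseteq\mathcal A^2$, and a map $\tau:\mathcal A\to\mathbb F_2^k$ with $k\ge1$. A pair of random sequences $(A^n,B^n)$ is *admissible* if $(A_i,B_i)\in\mathcal E$ for all $i$. Let $d(A^n)=nk-H(\tau(A^n))$, where $\tau$ acts letter by letter. For $\eta>0$, define

$$\Delta_\eta(\Sigma)=\inf\frac1n\big[I(A^n;B^n)+\eta\, d(A^n)+\eta\, d(B^n)\big].$$

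The infimum is over all $n$ and all admissible pairs. It is infinite if $\mathcal E$ is empty.

Let $\Sigma^\kappa$ be the $\kappa$-fold product of $\Sigma$. Taking independent copies in one direction, and regrouping letters in the other, gives

$$\Delta_\eta(\Sigma^\kappa)=\kappa\,\Delta_\eta(\Sigma).\tag{1}$$

## III. Uncomputability of the symmetric capacity

**Theorem 1.** *Fix $0<\epsilon<\Gamma$, and consider symmetric deterministic 2-receiver DM-BCs with stale state.*

*(i) No algorithm answers "yes" on every channel with $C_{\rm sym}\le R_{\rm td}+\epsilon$ and "no" on every channel with $C_{\rm sym}\ge\max\{R_{\rm ts},R_{\rm sp}\}+\Gamma$.*

*(ii) No algorithm approximates $C_{\rm sym}$ to within $\Gamma$ bits on every channel with i.i.d. receivers.*

**Remark 1.** By part (ii), every computable bound on $C_{\rm sym}$ has unbounded error on this class. This covers the physically degraded upper bound used in [1], [7]. It also covers the Shayevitz–Wigger rate and its multi-letter extensions, whenever the number of letters and the auxiliary alphabet sizes are limited by computable functions of the channel.

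**Remark 2.** On a deterministic channel, stale state is equivalent to noiseless feedback of the outputs $(Y_1,S)$ and $(Y_2,S)$. Thus feedback makes capacity uncomputable on a class for which time division is optimal without feedback.

The theorem follows from two propositions.

**Proposition 1.** *Let $\Sigma$ be a constraint system, and let $\theta\ge1$ and $D\ge2\theta$ be integers. Put*

$$q=D+k,\qquad \ell=4q-\theta,\qquad t=24\lceil\log(|\mathcal A|+2)\rceil,\qquad g=2\lceil2\log t\rceil+7.$$

*One can construct a symmetric deterministic channel with i.i.d. receivers such that:*

*(a) $2R_{\rm td}\ge\ell$ and $2\max\{R_{\rm ts},R_{\rm sp}\}\le\ell+1$.*

*(b) $2C_{\rm sym}\ge\ell+\theta-\Delta_1(\Sigma)-3$.*

*(c) If $\Delta_\eta(\Sigma)\ge(1+2\eta)\theta$ for some $\eta>0$, and $D$ is large enough in terms of $\Sigma$ and $\theta$, then $2C_{\rm sym}\le\ell+g$.*

**Proposition 2.** *From a Turing machine $\mathcal M$ one can compute an integer $m$ and a sequence of constraint systems $\Sigma_1,\Sigma_2,\dots$ such that:*

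*(a) If $\mathcal M$ halts, then $\Delta_1(\Sigma_\nu)\le2m+1/\nu$ for every $\nu$.*

*(b) If $\mathcal M$ does not halt, then $\liminf_{\nu\to\infty}\Delta_{1/\nu}(\Sigma_\nu)>2m$.*

*Proof of Theorem 1.* By decreasing $\epsilon$, we may assume that it is rational and at most 1. Fix an integer $\lambda\ge1+4\Gamma/\epsilon$. Given $\mathcal M$, apply Proposition 1 to $\Sigma_\nu^\kappa$ with

$$\theta=\lceil\kappa(2m+1/\nu)\rceil+4+\lambda g,$$

for all $\nu$, $\kappa$, and $D\ge2\theta$. This produces a computable list of channels.

If $\mathcal M$ halts, then by (1) and Propositions 1(b) and 2(a), every channel on the list satisfies

$$2C_{\rm sym}\ge\ell+1+\lambda g.\tag{2}$$

If $\mathcal M$ does not halt, choose $\nu$ with $\Delta_{1/\nu}(\Sigma_\nu)>(1+2/\nu)(2m+1/\nu)$. For this $\nu$ we have $g=O(\log\kappa)$. Hence Proposition 1(c) applies for large $\kappa$ and $D$, and some channel on the list satisfies

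$$2C_{\rm sym}\le\ell+g.\tag{3}$$

The two thresholds for $C_{\rm sym}$ differ by more than $2\Gamma$. An algorithm as in (ii) would therefore distinguish (2) from (3). Running it along the list would certify that $\mathcal M$ does not halt whenever this is true, which is impossible.

For (i), modify each channel by adding a state in which both outputs are constant. Let this state have probability $1-2\epsilon/g$. The channel remains symmetric deterministic, and $R_{\rm td}$, $R_{\rm ts}$, and $R_{\rm sp}$ are multiplied by $2\epsilon/g$.

The same is true of $C_{\rm sym}$. In one direction, the encoder repeats each symbol until it is not erased. In the other, fixing a typical erasure pattern with small error probability turns a code for the new channel into a code for the old one.

By Proposition 1(a), inequality (2) now gives $C_{\rm sym}\ge\max\{R_{\rm ts},R_{\rm sp}\}+\lambda\epsilon$, while (3) gives $C_{\rm sym}\le R_{\rm td}+\epsilon$. Running an algorithm as in (i) in parallel on the listed channels would again certify non-halting. ∎

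## IV. From constraint systems to channels

In this section, we prove Proposition 1. Identify $\mathbb F_2^k$ with the field of $2^k$ elements. A *token* is a pair $(a,p)\in\mathcal A\times[1:2^{2D}]$. The state of receiver $j$ is $S_j=(h_j,o_j)$. Here $h_j$ is a uniformly random function from tokens to $\mathbb F_2^D$, and $o_j$ is a uniform field element. All four are independent.

There are two kinds of input, and the outputs show which kind was used.

- A *plain input* is a string $x_0\in\mathbb F_2^\ell$. Both receivers get $x_0$.
- A *token input* is $(x_0,\omega,\alpha,\beta)$, where $x_0\in\mathbb F_2^{2q}$, $\omega\in\mathbb F_2^k$, and $\alpha=(a,p)$ and $\beta=(b,p')$ are tokens with $(a,b)\in\mathcal E$. Receiver $j$ gets $x_0$ and the $q$ bits

$$Z_j=\big(h_j(\alpha)+h_j(\beta),\ \ \omega+o_j(\tau(a)+\tau(b))\big).$$

We call the two components of $Z_j$ the *hash output* and the *field output*. If $\mathcal E$ is empty, all inputs are plain and the proposition is immediate, so assume that it is not.

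*Proof of (a).* Plain inputs give $C_1\ge\ell$. If token inputs have probability $\phi$, then $H(Y_1|S)\le1+(1-\phi)\ell+3\phi q$ and $H(Y_2|Y_1,S)\le\phi q$. Since $\ell\ge3.5q$,

$$H(Y_1|S)+\tfrac12H(Y_2|Y_1,S)\le\ell+1.$$

This gives $2R_{\rm sp}\le\ell+1$ and $C_1\le\ell+1$. It also gives

$$C_1H(Y_1,Y_2|S)\le(\ell+1)\big(C_1+\tfrac12H(Y_2|Y_1,S)\big),$$

so $2R_{\rm ts}\le\ell+1$. ∎

*Proof of (b).* Use only token inputs. Write $\omega=\omega_1+\omega_2$, $u_1=(\alpha,\omega_1)$, and $u_2=(\beta,\omega_2)$. For $u=((a,p),\omega')$, let

$$\psi_j(u)=\big(h_j(a,p),\ \omega'+o_j\tau(a)\big).$$

Then $Z_j=\psi_j(u_1)+\psi_j(u_2)$. After learning the state, the encoder sends $(\psi_2(u_1),\psi_1(u_2))$ as $x_0$ in the next transmission. Receiver $j$ can then compute $\tilde Y_j=(\psi_1(u_j),\psi_2(u_j),S)$. This creates a memoryless broadcast channel from $(u_1,u_2)$ to $(\tilde Y_1,\tilde Y_2)$, which we use without feedback.

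Complete an admissible pair $(A^n,B^n)$ to $(U_1^n,U_2^n)$ by choosing all $p,p',\omega_1,\omega_2$ independently and uniformly. The two field components of $\tilde Y_1$ determine $(\omega_1,\tau(a))$ unless $o_1=o_2$, in which case at most $k$ bits are missing. Given $a$, the two hash components have average collision probability at most $2\cdot2^{-2D}$. Their entropy given $a$ and the state is therefore at least $2D-1$. Hence

$$I(U_1^n;\tilde Y_1^n)\ge H(\tau(A^n))+nk-nk2^{-k}+n(2D-1)\ge n\big(2q-\tfrac32\big)-d(A^n).$$

The analogous bound holds for receiver 2, and $I(U_1^n;U_2^n)=I(A^n;B^n)$. Marton's theorem [2], applied to blocks of length $n$, achieves the sum-rate

$$\frac1n\big[I(U_1^n;\tilde Y_1^n)+I(U_2^n;\tilde Y_2^n)-I(U_1^n;U_2^n)\big].$$

Taking the supremum gives at least $4q-3-\Delta_1(\Sigma)$. Time sharing with the code in which the receivers are exchanged makes the two rates equal. ∎

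*Proof of (c).* Suppose that $(R,R)$ is achievable with $2R>\ell+g$, and consider codes of length $n\to\infty$ with vanishing error probability. Let $J$ be the set of times at which a token input is sent, and put

$$\phi=\mathsf E|J|/n,\qquad K=(J,X_0^n),\qquad \Xi=(K,S^n).$$

Call $V_j=(M_j,Z_{j,J})$ the *view* of receiver $j$, where $Z_{j,J}=(Z_{j,i})_{i\in J}$. Define nonnegative numbers by

$$n\delta_0=I(V_1;V_2|\Xi),\qquad n\delta_j=n\phi q-H(Z_{j,J}|\Xi)\quad(j=1,2),$$

and let $\delta=\delta_0+\delta_1+\delta_2$. Fano's inequality gives $H(V_j|\Xi)=H(Z_{j,J}|\Xi)+o(n)$. Since $K,V_1,V_2$ are functions of the messages and $S^n$,

$$2nR\le H(K|S^n)+H(V_1,V_2|\Xi)\le n\big[1+(1-\phi)\ell+2\phi q\big]+n\big[2\phi q-\delta\big]+o(n).$$

That is,

$$2R\le\ell+1+\phi\theta-\delta+o(1).\tag{4}$$

In particular, for large $D$ and $n$ we have $\delta\le\theta$, and each message has at most $3Dn$ bits.

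For $i\in J$, call a token *heavy for $V_j$* if, conditioned on $(V_j,\Xi)$, it is one of the two tokens sent at time $i$ with probability at least $1/t^2$. At most $2t^2$ tokens are heavy for a given view at a given time. We need the following lemma.

**Lemma 1.** *Let $D$ be large in terms of $\Sigma$ and $\theta$, and let $n$ be large. At all but an expected $12n/t$ times in $J$, one of the transmitted tokens is heavy for $V_1$ and not heavy for $V_2$. The same holds with the views exchanged.*

*Proof.* We prove the first statement, as the second is symmetric. All sampling is conditional on $\Xi$.

Draw $G_1$ with the law of $V_1$. Given $G_1$, draw $G'_1,\dots,G'_t$ independently from the law of $V_2$ given $V_1=G_1$. Given $G'_1,\dots,G'_t$, draw $G_2,\dots,G_{t^3}$ as conditionally independent copies of $G_1$.

Regard these variables as the vertices of a complete bipartite graph with $t^4$ edges. Their law is invariant under permutations of either side. Each edge, together with $\Xi$, has the law of $(V_1,V_2,\Xi)$. Thus running the encoder on the two messages of any edge, with states $S^n$, reproduces $K$ and the outputs in both views. In particular, every edge carries two tokens at each time in $J$.

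The joint entropy of the vertices given $\Xi$ is

$$t^3H(G_1,G'_1,\dots,G'_t|\Xi)-(t^3-1)H(G'_1,\dots,G'_t|\Xi).$$

This is at least the sum of their individual entropies given $\Xi$, minus $t^4n\delta_0$. Hence

$$I(G_1;\text{all other vertices}\,|\,\Xi)\le t^4n\delta_0.\tag{5}$$

Let $e$ be the edge $(G_1,G'_1)$. We bound the expected number of times $i\in J$ of four kinds.

*1) The hash output of $G_1$ equals $h_1(\alpha)+h_1(\alpha')$ for some tokens $\alpha,\alpha'$, possibly equal, carried by edges not containing $G_1$.*

There are at most $4t^8$ such sums, and they are determined by $\Xi$ and the other vertices. Let $E_1$ be the expected number of these times, and let $H_1$ be the entropy of the hash outputs of $G_1$ given $\Xi$ and the other vertices. Then

$$n\phi D-t^4\theta n\ \le\ H_1\ \le\ n+E_1\log(4t^8)+(n\phi-E_1)D.$$

The lower bound follows from (5) and $\delta_1+t^4\delta_0\le t^4\theta$. The upper bound first specifies which times are of this kind and then the outputs. Thus $E_1\le n/t$ for large $D$.

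*2) The edge $e$ carries a token that occurs only once in the whole graph.*

Let $\mu_i$ be the number of edges carrying such a token at time $i$, with $\mu_i=0$ for $i\notin J$. Let $\mathbf M$ be the messages at all vertices, and let $\mathbf X_i$ be the inputs on all edges at time $i$. Because the state is stale, $\mathbf X_i$ is a function of $(\mathbf M,S^{i-1})$. Because the states are independent,

$$3Dn(t^3+t)\ge I(\mathbf M;S^n)=\sum_iI(\mathbf M,S^{i-1};S_i)\ge\sum_iI(\mathbf X_i;S_i).$$

Fix a value of $\mathbf X_i$. Under the prior law of $h_1$, the sums $h_1(\alpha)+h_1(\beta)$ on the $\mu_i$ edges are independent and uniform. In our sample, these sums agree on all edges that share a vertex $G_c$, and there are only $t^3$ such vertices. So, given $\mathbf X_i$, the state lies in a set of prior probability at most $2^{-D(\mu_i-t^3)}$.

It follows that $I(\mathbf X_i;S_i)\ge D(\mathsf E\mu_i-t^3)$, and hence $\sum_i\mathsf E\mu_i\le7nt^3$. By symmetry among the $t^4$ edges, the expected number of times of this kind is at most $7n/t$.

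*3) A token of $e$ is not heavy for $G_1$ but occurs on another edge containing $G_1$.*

The neighbors of $G_1$ are conditionally independent given $(G_1,\Xi)$. This event therefore has probability at most $2t/t^2=2/t$ at each time.

*4) A token of $e$ is heavy for $G'_1$ but occurs on no other edge containing $G'_1$.*

At most $2t^2$ of the $t^3$ edges containing $G'_1$ have this property. By symmetry, its probability is at most $2/t$ at each time.

The four bounds add up to $12n/t$. Consider any other time in $J$. By 1), the tokens of $e$ are distinct, and one of them occurs only on edges containing $G_1$. By 2), this token occurs on a second such edge, so by 3) it is heavy for $G_1$. It occurs on no other edge containing $G'_1$, so by 4) it is not heavy for $G'_1$. ∎

We return to part (c). By Lemma 1, at all but an expected $24n/t$ times in $J$, one token is heavy only for $V_1$ and the other only for $V_2$. At these times, let $A_i$ and $B_i$ be their respective $\mathcal A$-components. At the remaining times, use the order of the input. Since $\mathcal E$ is symmetric, $(A_i,B_i)\in\mathcal E$ for all $i\in J$.

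Given $(V_1,\Xi)$, describe each $A_i$ either by an index into the list of heavy tokens, or by an escape symbol followed by $A_i$ itself. Do the same for $B_i$. With $\gamma=\lceil2\log t\rceil+3$, this gives

$$H(A_J|V_1,\Xi),\ H(B_J|V_2,\Xi)\ \le\ n\log(2t^2+1)+\frac{24n}{t}\log|\mathcal A|\ \le\ n\gamma.$$

Therefore

$$I(A_J;B_J|\Xi)\le n(\delta_0+2\gamma).\tag{6}$$

The two field outputs at time $i$ differ by $(o_1+o_2)(\tau(A_i)+\tau(B_i))$. So the field outputs of receiver 1 are a function of $(\tau(A_J),V_2,B_J,\Xi)$. Their entropy given $\Xi$ is at least $n(\phi k-\delta_1)$, and conditioning on $(V_2,B_J)$ lowers it by at most $n(\delta_0+\gamma)$. Hence

$$n\phi k-H(\tau(A_J)|\Xi)\le n(\delta_1+\delta_0+\gamma).\tag{7}$$

The same holds for $B_J$, with $\delta_2$ in place of $\delta_1$.

Each value of $\Xi$ fixes $J$ and yields an admissible pair of length $|J|$. Applying Definition 2 to each of them and averaging, we obtain from (6) and (7)

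$$\phi\,\Delta_\eta(\Sigma)\le\delta_0+2\gamma+\eta(\delta_1+\delta_2+2\delta_0+2\gamma)\le(1+2\eta)(\delta+2\gamma).$$

The hypothesis of (c) now gives $\phi\theta-\delta\le2\gamma$. By (4), $2R\le\ell+1+2\gamma+o(1)=\ell+g+o(1)$, a contradiction. ∎

## V. From Turing machines to constraint systems

In this section, we prove Proposition 2. We use the following theorem. From now on, $e$ denotes the identity of a free group.

**Theorem 2 ([14, Theorems 7.3 and 7.4], [15, Theorem 1.1]).** *From a Turing machine $\mathcal M$ one can compute a finitely generated free group, a ball $W$ of positive radius about $e$, and a family $\mathcal K$ of subsets of $W$, with the following properties. In an action of the group on a nonempty finite set, call a point $p$ accepted if $\{w\in W:wp=p\}\in\mathcal K$.*

*If $\mathcal M$ halts, some such action has all its points accepted. If $\mathcal M$ does not halt, the supremum of the fraction of accepted points over all such actions is less than 1.*

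In the language of [14], $W$ contains all words in the challenges of the subgroup test, and $\mathcal K$ consists of the sets that pass every challenge of positive probability.

We also need two lemmas. Given $L$, let $\sigma=\lceil\sqrt L\rceil$. Call $F:\mathcal P\times\mathcal Q\to\{0,1\}$, where $|\mathcal P|,|\mathcal Q|\ge2^\sigma$, *balanced* if it takes each value on at most a fraction $1/2+1/L$ of every $2^\sigma\times2^\sigma$ rectangle.

**Lemma 2.** *Let $F$ be balanced, and let $P,Q$ be random variables with $F(P,Q)$ constant. Let $P^*$ and $Q^*$ be functions of $P$ and of $Q$, consisting of $\lambda_1$ and $\lambda_2$ bits. Then*

$$I(P;Q)\ge\frac{H(P^*)-\sigma-1}{\lambda_1}-3\Big(1-\frac{H(Q^*)-\sigma-1}{\lambda_2}\Big)-\frac3L.$$

For a sequence of random strings in $\mathbb F_2^N$ with $N\to\infty$, write $v\approx v'$ if the expected Hamming distance is $o(N)$. Let $\wedge$ denote bitwise AND. We use two standard facts.

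- If $v\approx v'$, then $H(v|v')=o(N)$.
- If $H(v|\Omega)\ge N-o(N)$, one can adjoin a uniform string $u$, independent of $\Omega$, with $u\approx v$.

The second follows by applying Marton's transportation inequality [22] for each value of $\Omega$. That inequality couples any $v$ to a uniform string at expected distance at most $\sqrt{N(N-H(v))(\ln2)/2}$.

**Lemma 3.** *Let $N\to\infty$. Let $\Theta$ be a finite random variable, and let $y,\tilde y$ and a fixed number of pairs $v_a,\tilde v_a$ be random strings in $\mathbb F_2^N$. Suppose that, for every $a$, we have $H(v_a,y|\Theta)\ge2N-o(N)$, and that each of*

$$H(\tilde y|y,\Theta),\quad H(y|\tilde y,\Theta),\quad H(\tilde v_a|v_a,\Theta),\quad H(v_a|\tilde v_a,\Theta),\quad H(\tilde v_a\wedge\tilde y\,|\,v_a,v_a\wedge y,\Theta)$$

*is $o(N)$. Then there are a permutation $\varphi$ of $[1:N]$ and a string $b$, both determined by $(\Theta,y,\tilde y)$, such that $\tilde v_a\approx v_a\circ\varphi+b$ for every $a$.*

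We now construct $\Sigma_\nu$. The integers $m$ and $L$ are specified below.

*Records.* There are four *data tracks* $r,y,x^1,x^2$, each of $L$ bits. There are also $m$ *key tracks* $u^1,\dots,u^m$, where $u^c$ has $L^{c+1}$ bits. A *record* $a$ consists of a value $\xi_w$ for every track $\xi$ and every $w\in W$, together with a *label* of $4m$ bits. Let $\tau(a)$ be the list of the values $\xi_e$ over all tracks.

Put $z_w=x^1_w+x^2_w$ and

$$\chi_w(a)=\sum_{l=1}^L(-1)^{z_w(l)+z_e(l)}.$$

Let $\mathcal A$ be the set of records for which every $\chi_w(a)$ either equals $L$ or is at most $L^{2/3}$, and $\{w:\chi_w(a)=L\}\in\mathcal K$.

*Checks.* A *check* is a triple $(v;P;P')$, where $v\in W$, and $P,P'$ are functions of the data tracks, padded with zeros to $3L$ bits. The checks of the *first kind* are

$$(w;\ \xi_e;\ \xi_w),\qquad \xi\in\{y,x^1,x^2\},\ w\in W.$$

The checks of the *second kind* are

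$$\big(w^{-1};\ (r_e,\xi_w);\ (r_{w^{-1}},\xi_e)\big),\qquad \xi\in\{y,x^1,x^2\},\ w\in W,$$

and, for each generator $s$,

$$\big(s;\ (r_e,\xi_w,\xi_w\wedge y_e);\ (r_s,\xi_{sw},\xi_{sw}\wedge y_s)\big),\qquad \xi\in\{x^1,x^2\},\ w,sw\in W.$$

Let $m_2$ be the number of checks of the second kind. List each of them once, and list each check of the first kind $3(m_2+1)$ times. Let $m$ be the length of the list, which does not depend on $L$. For the $c$th check $(v;P_c;P'_c)$, define

$$Q_c=(u^c_e,\,u^c_{v^{-1}}),\qquad Q'_c=(u^c_v,\,u^c_e).$$

*The relation.* Choose $L\ge\nu^2$ such that $1-|W|L^{-1/3}\ge2^{-1/(2\nu)}$ and such that, for each $c$, there is a balanced function $F_c$ on $\{0,1\}^{3L}\times\{0,1\}^{2L^{c+1}}$. By Hoeffding's inequality, a random function fails to be balanced with probability at most

$$2(|\mathcal P||\mathcal Q|)^{2^\sigma}\exp(-2\cdot4^\sigma/L^2).$$

This is less than 1 for large $L$, so $L$ and the $F_c$ can be found by exhaustive search.

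For records $a,b$, let $\mathbf F(a,b)$ be the list of the $2m$ bits

$$F_c(P_c(a),Q_c(b)),\quad F_c(P'_c(a),Q'_c(b)),\qquad c\in[1:m].$$

Put $(a,b)\in\mathcal E$ if the label of $a$ is $(\mathbf F(a,b),\mathbf F(b,a))$ and the label of $b$ is $(\mathbf F(b,a),\mathbf F(a,b))$. This relation is symmetric, and it completes the definition of $\Sigma_\nu$.

*Proof of Proposition 2(a).* Take an action on $[1:n]$ with all points accepted. For each of two sequences of records, choose all values $\xi_e(i)$ independently and uniformly, and set $\xi_w(i)=\xi_e(w^{-1}i)$. Denote the two lists of chosen values by $T_A$ and $T_B$.

If $w$ fixes $i$, then $\chi_w=L$ in record $i$. Otherwise, $\chi_w$ is the correlation between $z_e(i)$ and $z_e(w^{-1}i)$. Reveal the strings $z_e(i)$ one at a time. Each is paired with at most $|W|$ earlier strings. By Chebyshev's inequality, each of these correlations exceeds $L^{2/3}$ with conditional probability at most $L^{-1/3}$. So all $2n$ records satisfy the conditions defining $\mathcal A$ with probability at least

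$$(1-|W|L^{-1/3})^{2n}\ge2^{-n/\nu}.$$

We have $\xi_{vw}(vi)=\xi_w(i)$. Hence, for a check with word $v$, the values of $P'_c$ and $Q'_c$ at position $vi$ equal those of $P_c$ and $Q_c$ at position $i$. The $4mn$ bits required in the labels therefore coincide in pairs, and they take at most $2^{2mn}$ values.

Consequently, there is an event $E$ of probability at least $2^{-n(2m+1/\nu)}$ on which all records satisfy the conditions and the required labels take one fixed value. Condition on $E$ and attach these labels. The resulting pair is admissible, and $A^n$ and $B^n$ are injective functions of $T_A$ and $T_B$, respectively. Thus

$$I(A^n;B^n)+d(A^n)+d(B^n)=2nk-H(T_A,T_B)=\log\frac1{\mathsf P(E)}\le n(2m+1/\nu).\qquad∎$$

*Proof of Proposition 2(b).* Suppose that, along a subsequence $\nu\to\infty$, there are admissible pairs with

$$I(A^n;B^n)+\frac{d(A^n)+d(B^n)}{\nu}\le(2m+o(1))n.$$

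We show that $\mathcal M$ halts. Here $n$ may depend on $\nu$, and implied constants depend only on $\mathcal M$. Put $N=nL$.

Let $\Lambda$ be the sequence of all labels. It is a function of $A^n$ and also of $B^n$, and $H(\Lambda)\le4mn$. Since $L\ge\nu^2$,

$$I(A^n;B^n|\Lambda)\le(2m+o(1))n,\qquad H(\tau(A^n)|\Lambda),\ H(\tau(B^n)|\Lambda)\ge nk-o(N).\tag{8}$$

For a data track $\xi$, let $\xi_w\in\mathbb F_2^N$ now denote the concatenation of its values in $A_1,\dots,A_n$. Read $P_c$ and $P'_c$ in the same way. Define

$$\beta_1N=\sum_{\xi\in\{y,x^1,x^2\}}\sum_{w\in W}H(\xi_w|\xi_e,\Lambda),\qquad \beta_2N=\sum_{c\text{ of the second kind}}H(P'_c|P_c,\Lambda).$$

*Step 1: $\beta_1,\beta_2\to0$.* Let $\mathcal D_A,\mathcal D_B$ be all the data tracks of the two sequences, and let $\mathcal U_A,\mathcal U_B$ be all their key tracks. By the chain rule,

$$I(A^n;B^n|\Lambda)\ge I(\mathcal D_A;\mathcal U_B|\mathcal D_B,\Lambda)+I(\mathcal D_B;\mathcal U_A|\mathcal D_A,\Lambda).\tag{9}$$

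Let $\mathcal U_B^c$ be key track $c$ of $B^n$, and let $\Xi_c=(\Lambda,\mathcal D_B,\mathcal U_B^1,\dots,\mathcal U_B^{c-1})$. The first term on the right of (9) equals $\sum_cI(\mathcal D_A;\mathcal U_B^c|\Xi_c)$.

Fix $c$. List the $n$ values $P_c(A_i)$, followed by the $n$ values $P'_c(A_i)$, as $\hat P_1,\dots,\hat P_{2n}$. List the corresponding values $Q_c(B_i)$ and $Q'_c(B_i)$ as $\hat Q_1,\dots,\hat Q_{2n}$. Then

$$I(\mathcal D_A;\mathcal U_B^c|\Xi_c)\ge\sum_{i=1}^{2n}I(\hat P_i;\hat Q_i|\hat P^{i-1},\Xi_c).$$

The labels determine $F_c(\hat P_i,\hat Q_i)$, so Lemma 2 applies for each value of the conditioning variables. Let $Q_i^*$ be the component $u_e^c$ of $\hat Q_i$. Let $P_i^*$ be the first $L$ bits of $\hat P_i$ for $i\le n$, and all $3L$ bits for $i>n$.

The data tracks and the earlier key tracks have $O(nL^c)$ bits in total. By (8), the $n$ values $u^c_e$ of $B^n$ therefore have entropy at least $nL^{c+1}-O(nL^c)$ given $(\mathcal D_A,\Xi_c)$. So the terms of Lemma 2 involving $Q^*$ sum to $o(n)$.

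In the terms involving $P^*$, replacing $\Xi_c$ by $\Lambda$ raises the entropies by at most $I(A^n;B^n|\Lambda)=O(n)$ in total. Since $\sigma=o(L)$, we obtain

$$\frac1nI(\mathcal D_A;\mathcal U_B^c|\Xi_c)\ge\frac1N\sum_{i=1}^nH(P_i^*|\hat P^{i-1},\Lambda)+\frac{H(P'_c|P_c,\Lambda)}{3N}-o(1).$$

For a check of the first kind, the sum on the right is $H(\xi_e|\Lambda)\ge N-o(N)$. For a check of the second kind, it is at least

$$H\big(r_e\,\big|\,(y_w,x^1_w,x^2_w)_{w\in W},\Lambda\big)\ge N-\beta_1N-o(N).$$

Summing over $c$, and using the multiplicity of the checks of the first kind, gives

$$\frac1nI(\mathcal D_A;\mathcal U_B|\mathcal D_B,\Lambda)\ge m+(m_2+1)\beta_1-m_2\beta_1+\frac{\beta_2}3-o(1).$$

With the two sequences exchanged, the same argument shows that the last term of (9) is at least $(m-o(1))n$. By (8), $\beta_1+\beta_2/3=o(1)$.

*Step 2: Construction of an action.* Let $\Theta=(\Lambda,r_e)$. Fix a generator $s$. By (8) and Step 1, Lemma 3 applies to $(y,\tilde y)=(y_e,y_s)$ and the pairs $(\xi_w,\xi_{sw})$, where $\xi\in\{x^1,x^2\}$ and $w,sw\in W$. Let $\varphi_s$ be the resulting permutation. The string $b$ is the same for $x^1$ and $x^2$, so it cancels in their sum:

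$$z_{sw}\approx z_w\circ\varphi_s.$$

Let the free group act on $[1:N]$ by $s^{-1}p=\varphi_s(p)$. The ball $W$ is connected by the edges $\{w,sw\}$. Hence, for every $w\in W$,

$$z_w(p)=z_e(w^{-1}p)\quad\text{for all but an expected }o(N)\text{ points }p.\tag{10}$$

*Step 3: Almost all points are accepted.* The action is determined by $\Omega=(\Theta,(y_w)_{w\in W})$. By (8) and Step 1, $H(z_e|\Omega)\ge N-o(N)$. Adjoin a uniform string $\zeta\approx z_e$ that is independent of $\Omega$.

Let $\mathcal B_i$ be the $L$ points belonging to record $i$, and let $f_w(i)$ be the number of them fixed by $w$. Given $\Omega$, the sum

$$\sum_{p\in\mathcal B_i}(-1)^{\zeta(w^{-1}p)+\zeta(p)}$$

equals $f_w(i)$ plus a sum of nontrivial characters of $\zeta$, each occurring at most twice. The latter sum has second moment at most $2L$. Together with (10), this gives

$$\sum_{i=1}^n\mathsf E\,|\chi_w(A_i)-f_w(i)|\le n\sqrt{2L}+o(N)=o(N).$$

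If $\chi_w(A_i)=L$, then $w$ moves exactly $|\chi_w(A_i)-f_w(i)|$ points of $\mathcal B_i$. Otherwise, it fixes at most $L^{2/3}+|\chi_w(A_i)-f_w(i)|$ of them. Thus all but an expected $o(N)$ points $p$ satisfy

$$\{w\in W:wp=p\}=\{w:\chi_w(A_i)=L\}\in\mathcal K,$$

where $i$ is the record containing $p$. So there are finite actions whose accepted fractions tend to 1. By Theorem 2, $\mathcal M$ halts. ∎

## VI. Conclusion

We showed that the symmetric capacity of symmetric deterministic broadcast channels with stale state cannot be approximated to within any additive constant. We also showed that no algorithm separates the channels on which stale state is nearly useless from those on which it allows a large gain over both schemes of [1].

These results leave several questions open.

- Theorem 1(i) requires $\epsilon>0$. Is exact optimality of the time-sharing scheme decidable?
- Our alphabets grow with the Turing machine. Is there a single channel in the class, with a rational state pmf, whose symmetric capacity is an uncomputable number?
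- The gaps we construct are small relative to the capacity. What is the best multiplicative approximation that an algorithm can guarantee?

## Appendix

### Proof of Lemma 2

Let $f$ be the constant value of $F(P,Q)$. Fewer than $2^\sigma$ values of $Q$ have probability greater than $2^{-\sigma}$. Let $\beta$ be their total probability. Then $H(Q^*)\le1+\sigma+(1-\beta)\lambda_2$, so

$$\beta\le1-\frac{H(Q^*)-\sigma-1}{\lambda_2}.$$

The rest of the law of $Q$ is dominated by a pmf whose values are at most $2^{-\sigma}$. Such a pmf is a mixture of uniform pmfs on sets of size $2^\sigma$. Since $F$ is balanced, fewer than $2^\sigma$ values $p$ satisfy

$$\mathsf P\{F(p,Q)=f\}>\tfrac12+\tfrac1L+\beta,$$

where the probability is under the marginal law of $Q$.

Let $\alpha$ be the probability that $P$ is not one of these values. Then $H(P^*)\le1+\sigma+\alpha\lambda_1$. For every other $p$ of positive probability, the law of $Q$ given $P=p$ is supported on $\{F(p,Q)=f\}$. Its relative entropy from the marginal law is therefore at least

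$$-\log\big(\tfrac12+\tfrac1L+\beta\big)\ge1-3\big(\tfrac1L+\beta\big).$$

Hence $I(P;Q)\ge\alpha-3\beta-3/L$. Substituting the bounds on $\alpha$ and $\beta$ proves the lemma. ∎

### Proof of Lemma 3

Let $\Omega=(\Theta,y,\tilde y)$. The hypotheses give

$$H(\tilde y|\Theta),\ H(v_a|\Omega),\ H(\tilde v_a|\Omega)\ \ge\ N-o(N).\tag{11}$$

For each $a$, adjoin a uniform string $u_a\approx v_a$ that is independent of $\Omega$.

Fix indices $a,a'$ and $\rho\in[0,1]$. Independently of $\Omega$, draw uniform strings $u,u'$ whose bit pairs are independent and agree with probability $(1+\rho)/2$. Draw $(v,\tilde v)$ from the law of $(v_a,\tilde v_a)$ given $\Omega$ and $u_a=u$. Conditionally independently, draw $(v',\tilde v')$ from the law of $(v_{a'},\tilde v_{a'})$ given $\Omega$ and $u_{a'}=u'$.

Let $\Psi=(\Theta,u,u',v,\tilde v,v',\tilde v')$. The last four strings have entropy $o(N)$ given $(\Theta,u,u')$, so $H(\tilde y|\Psi)\ge N-o(N)$. Writing $\vee$ for bitwise OR and $|\cdot|$ for Hamming weight, we get

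$$\begin{aligned}
\mathsf E|\tilde v\vee\tilde v'|-o(N)&\le H(\tilde v\wedge\tilde y,\ \tilde v'\wedge\tilde y\,|\,\Psi)\\
&\le H(v\wedge y,\ v'\wedge y\,|\,\Psi)+o(N)\\
&\le\mathsf E|v\vee v'|+o(N).
\end{aligned}$$

The first step holds because the remaining bits of $\tilde y$ have entropy at most their expected number. The second applies the last hypothesis of the lemma to each copy.

By (11), all four strings have expected weight $N/2+o(N)$. Since $2|v\vee v'|=|v|+|v'|+|v+v'|$, it follows that

$$\mathsf E|\tilde v+\tilde v'|\le\frac{1-\rho}2N+o(N).\tag{12}$$

For a position $p$ and a value of $\Omega$, define

$$f(u)=\mathsf E\big[(-1)^{\tilde v_1(p)}\,\big|\,u_1=u,\Omega\big].$$

Let $\hat f(T)$, $T\subseteq[1:N]$, be its Fourier coefficients, and let $w(f)=\sum_{|T|=1}\hat f(T)^2$. Write $\langle\cdot\rangle$ for the average over $\Omega$ and uniform $p$. By (11), $\langle\hat f(\emptyset)^2\rangle=o(1)$. Taking $a=a'=1$ and $\rho=1/2$ in (12) gives

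$$\frac12-o(1)\le\Big\langle\sum_T2^{-|T|}\hat f(T)^2\Big\rangle\le\Big\langle\hat f(\emptyset)^2+\frac{w(f)}2+\frac{1-w(f)}4\Big\rangle.$$

Hence $\langle1-w(f)\rangle=o(1)$.

The Friedgut–Kalai–Naor theorem [23] states that a $\{\pm1\}$-valued function $f_0$ with $w(f_0)\ge1-\eta$ differs from some function $\pm(-1)^{u(p')}$ on an $O(\eta)$ fraction of inputs, with an absolute implied constant. Apply it to $f_0=\operatorname{sgn}f$, where $\operatorname{sgn}0=1$. Since $|f|\le1$,

$$\|f-f_0\|_2^2\le1-\|f\|_2^2\le1-w(f),$$

and so $1-w(f_0)\le4(1-w(f))$. Thus $f$ has correlation at least $1-O\big(\sqrt{1-w(f)}\big)$ with some $\pm(-1)^{u(p')}$.

Let $\varphi(p)=p'$, and let $b(p)$ record the sign. The map $\varphi$ and the string $b$ are determined by $\Omega$, and averaging gives $\tilde v_1\approx u_1\circ\varphi+b$. By (11),

$$N-o(N)\le H(\tilde v_1|\Omega)\le\mathsf E\,|\varphi([1:N])|+o(N).$$

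So $\varphi$ can be made a permutation by changing an expected $o(N)$ of its values.

Finally, take $a=1$, any $a'$, and $\rho=1$ in (12). Then $u=u'$, and

$$\tilde v'\approx\tilde v\approx u\circ\varphi+b\approx v'\circ\varphi+b.$$

Since $(\Omega,v',\tilde v')$ has the law of $(\Omega,v_{a'},\tilde v_{a'})$, the lemma follows. ∎
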